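\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Decay rate of partial autocorrelation coefficients by the Pythagorean theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takemura showed that the partial autocorrelations of a short-memory process have the same exponential decay rate as its AR($\infty$) coefficients. We derive this from one elementary estimate and the Pythagorean theorem, which show that the tail sums of squares of the two sequences agree up to a bounded factor.
\end{abstract}

\section{Introduction}
The best linear predictor of a stationary process from its last $n$ values has the partial autocorrelation $\phi_{nn}$ as its coefficient at lag $n$. The best linear predictor from the whole past has the AR($\infty$) coefficient $\pi_n$ at that lag. Takemura \cite[Theorem 2.1]{takemura} proved that these two sequences have the same exponential decay rate whenever the AR($\infty$) and MA($\infty$) coefficients are absolutely summable. For ARMA processes this turned an upper bound of Inoue \cite[Section 7]{inoue} into an equality.

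The proofs known to us treat the two inequalities between the rates by different methods. In \cite{takemura}, one inequality comes from multi-step predictors and time reversal. The other comes from iterating the Durbin--Levinson recursion and quoting two theorems, on the convergence of finite predictor coefficients and on minimality of the process. The result also follows from a theorem of Nevai and Totik \cite{nevai-totik} on orthogonal polynomials on the unit circle, which makes no prior summability assumption. A short proof of that theorem is described by Simon \cite[Section 3]{simon}. It uses the Szeg\H{o} recursion, the maximum principle and Szeg\H{o}'s asymptotics for the polynomials in one direction, and an integral formula involving the Szeg\H{o} function in the other.

In this note we obtain both inequalities at once and use none of these tools. Let $Y$ be the predictor from the whole past and $Y_n$ the predictor from the last $n$ values. The proof is the chain
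\[
\sum_{k>n}\pi_k^2
\;\asymp\; \|Y-Y_n\|^2
\;=\; \sum_{k>n}\|Y_k-Y_{k-1}\|^2
\;\asymp\; \sum_{k>n}\phi_{kk}^2 ,
\]
where $\asymp$ means that each side is at most a constant multiple of the other, uniformly in $n$. The equality is the Pythagorean theorem. The two comparisons are instances of a single lemma, which follows from the triangle inequality.

Taken separately, the links of this chain are known. The study of the exponential decay of $\|Y-Y_n\|^2$ goes back to Grenander and Rosenblatt \cite{grenander-rosenblatt}, and its comparison with the tail sums of $\pi_k^2$ is used in work on order selection; see Ing \cite{ing}, the remark after (2.17). The case $n=0$ of our lemma is a weak form of the classical bounds for Toeplitz forms (cf.\ \cite[Proposition 4.5.3]{brockwell-davis}), and the orthogonal increments $Y_k-Y_{k-1}$ underlie the usual derivation of the Durbin--Levinson algorithm \cite[Section 5.2]{brockwell-davis}. Our contribution is the observation that the one lemma, applied to both the infinite and the finite predictors, proves the whole theorem. We have not found this argument in the literature. No cited result is used below.

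\section{Main result and its proof}
The assumptions are those of \cite{takemura}. Let $\{\epsilon_t\}_{t\in\mathbb Z}$ be white noise with variance $\sigma^2>0$, let $B$ be the backshift operator, and let $\{X_t\}_{t\in\mathbb Z}$ be a zero-mean weakly stationary process such that
\begin{align}
\label{eq:ar}
\epsilon_t&=\pi(B)X_t=X_t-\sum_{i=1}^\infty \pi_i X_{t-i},
& a&:=1+\sum_{i=1}^\infty|\pi_i|<\infty,\\
\label{eq:ma}
X_t&=\psi(B)\epsilon_t=\epsilon_t+\sum_{i=1}^\infty \psi_i\epsilon_{t-i},
& b&:=1+\sum_{i=1}^\infty|\psi_i|<\infty.
\end{align}
Put $m=\sigma^2/a^2$ and $M=\sigma^2b^2$, and write $\|Z\|^2=E(Z^2)$. Let $P_n$ be the orthogonal projector onto $H_n=\operatorname{span}(X_{-1},\dots,X_{-n})$, with $P_0=0$. The partial autocorrelation $\phi_{nn}$ is the last coefficient in
\begin{equation}
\label{eq:pacf}
P_nX_0=\phi_{n1}X_{-1}+\dots+\phi_{nn}X_{-n}.
\end{equation}

\begin{theorem}
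\label{th:main}
Under \eqref{eq:ar} and \eqref{eq:ma}, for every $n\ge0$,
\begin{equation}
\label{eq:tails}
\frac mM\sum_{k>n}\pi_k^2\;\le\;\sum_{k>n}\phi_{kk}^2\;\le\;\frac Mm\sum_{k>n}\pi_k^2 .
\end{equation}
Consequently
\begin{equation}
\label{eq:rate}
\limsup_{n\to\infty}|\phi_{nn}|^{1/n}=\limsup_{n\to\infty}|\pi_n|^{1/n}.
\end{equation}
\end{theorem}

Equality \eqref{eq:rate} is Takemura's theorem, including the cases where the rate is $0$ or $1$. The bounds \eqref{eq:tails} say more, since they also detect polynomial factors in the decay of the tail sums.

The proof rests on the following lemma. Its case $n=0$ also shows that the $X_{-k}$ are linearly independent, so that the coefficients in \eqref{eq:pacf} are unique.

\begin{lemma}
\label{lem:distance}
Let $Z=\sum_{k\ge1}c_kX_{-k}$ with $\sum_{k\ge1}|c_k|<\infty$. Then for every $n\ge0$,
\[
m\sum_{k>n}c_k^2\;\le\;\|Z-P_nZ\|^2\;\le\;M\sum_{k>n}c_k^2 .
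\]
\end{lemma}

\begin{proof}
Put $Z_t=\sum_k c_kX_{t-k}$ and $W_t=\sum_k c_k\epsilon_{t-k}$. Substituting \eqref{eq:ma} and \eqref{eq:ar}, respectively, and rearranging the absolutely convergent double series gives $Z_t=\psi(B)W_t$ and $W_t=\pi(B)Z_t$. Since $\|Z_t\|$ and $\|W_t\|$ do not depend on $t$, the triangle inequality yields $\|Z_0\|\le b\|W_0\|$ and $\|W_0\|\le a\|Z_0\|$. Here $Z_0=Z$ and $\|W_0\|^2=\sigma^2\sum_k c_k^2$, so
\[
m\sum_{k\ge1}c_k^2\;\le\;\|Z\|^2\;\le\;M\sum_{k\ge1}c_k^2 .
\]
Now minimize all three terms over $c_1,\dots,c_n$, keeping the other coefficients fixed. The sum of squares has minimum $\sum_{k>n}c_k^2$. The middle term has minimum $\|Z-P_nZ\|^2$, because varying $c_1,\dots,c_n$ adds an arbitrary element of $H_n$ to $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $Y=X_0-\epsilon_0=\sum_{k\ge1}\pi_kX_{-k}$ and $Y_n=P_nY$. By \eqref{eq:ma}, $\epsilon_0$ is orthogonal to $H_n$, so $Y_n$ is the predictor \eqref{eq:pacf}. Apply Lemma \ref{lem:distance} first to $Z=Y$, and then to $Z=Y_k$ with $n=k-1$. Since $P_{k-1}Y_k=Y_{k-1}$, we obtain
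\begin{gather}
\label{eq:infinite}
m\sum_{k>n}\pi_k^2\;\le\;\|Y-Y_n\|^2\;\le\;M\sum_{k>n}\pi_k^2,\\
\label{eq:finite}
m\,\phi_{kk}^2\;\le\;\|Y_k-Y_{k-1}\|^2\;\le\;M\,\phi_{kk}^2 .
\end{gather}
The increment $Y_k-Y_{k-1}$ lies in $H_k$ and is orthogonal to $H_{k-1}$, so the increments are mutually orthogonal. Also $Y_n\to Y$ by \eqref{eq:infinite}. Hence
\[
\|Y-Y_n\|^2=\sum_{k>n}\|Y_k-Y_{k-1}\|^2 ,
\]
and \eqref{eq:tails} follows from \eqref{eq:infinite} and \eqref{eq:finite}.

For $r>1$ and $u_k\ge0$, the series $\sum_k u_kr^k$ is a combination of tail sums with positive weights:
\[
\sum_{k\ge1}u_kr^k=\sum_{k>0}u_k+(r-1)\sum_{n\ge0}r^n\sum_{k>n}u_k .
\]
So by \eqref{eq:tails} the power series $\sum_k\pi_k^2r^k$ and $\sum_k\phi_{kk}^2r^k$, which both converge at $r=1$, converge for the same $r>1$. They therefore have the same radius of convergence, and this is \eqref{eq:rate}.
\end{proof}

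\end{document}
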